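# Point identification and minimax estimation in censored single-index models with bracketed covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariates in lifetime data are often reported only in fixed brackets, and regression on such data generally yields only bounds. It is shown that the conditional distribution single-index model can determine the index exactly, without instruments and with both the link and the law inside the brackets unknown. One covariate must be observed exactly over a long enough range, and each of the others must have two adjacent bounded brackets. The covariate density must be positive and smooth, the link complete (as in the Cox model), and the censoring suitable for Kaplan–Meier weights. The index is then identified if the exact covariate is independent of the others, and also for an open dense set of covariate densities. Exceptional densities do exist. For a longer range, the central part of the link is generically identified too. Under quantitative versions of these conditions, with nonzero coefficients and a covariate density having $s$ bounded derivatives ($s$ at least the number of bracketed covariates), the minimax rate for the index is $(\log\log n/\log n)^{2s+2}$.

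*Keywords:* completeness, conditional distribution, credit risk, interval-valued covariate, survival analysis

## 1. Motivation and background

In a single-index model, covariates act on the response through one linear combination, in a way that is left unspecified. For censored lifetimes, the version in which the whole conditional distribution depends on the index was studied by Bouaziz and Lopez [2] and by Strzalkowska-Kominiak and Cao [16]. Both papers obtain root-$n$ estimators, and efficient estimation under covariate-dependent censoring is treated in [21]. These results assume that the covariates are observed exactly.

The credit data in Section 6 of [16] are of a different kind. Only the amount of the loan is exact. The checking account, the savings and the length of employment are recorded in classes, and the analysis assigns one number to each class. This raises a question. *If the model holds for the true covariates, do the brackets determine the index at all, and how well can it be estimated?*

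The literature suggests that they do not. Manski and Tamer [14] showed that an interval-valued regressor leads in general to bounds, and later work has refined and extended those bounds (see [1], [10], [13] and, most recently, [6]). Point identification has been obtained from extra information, such as a uniform law inside the brackets [13] or brackets that vary between subsamples [3]. Nonparametric measurement error models usually rely on an instrument ([8], [15]). Results without side information cover, for example, a discrete true regressor [4], or a monotone regression with independent error and a continuous proxy [9]. I know of no point identification result for fixed brackets, an unknown link and an unknown law inside the brackets.

Let $Z\ge0$ be a lifetime, $C$ a censoring time, $Y=\min(Z,C)$ and $\delta=1_{\{Z\le C\}}$. Write $X=(V,W')'$, with $V$ real and $W\in\mathbb R^q$. As in [16], the first coefficient is one, so that $\theta_0=(1,\beta')'$ and

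$$\mathbb P(Z\le t\mid X)=F(t\mid V+\beta'W).\tag{1}$$

We call $F$ the link. The data are $n$ independent copies of $(Y,\delta,V,J)$, where $J$ lists the bracket of each $W_k$.

Only two adjacent bounded brackets of each $W_k$ will be used. After a shift, their endpoints are $-a_k,0,c_k$, with known $a_k,c_k>0$. Let $B_0=\prod_i[-a_i,0]$, and let $B_k$ be obtained from $B_0$ by changing its $k$th side to $[0,c_k]$. We write $J=j$ when $W$ is reported in the cell $B_j$. The exact covariate is used on an interval $[0,L]$. Set

$$\mathcal X=[0,L]\times\prod_{k=1}^q[-a_k,c_k],\qquad D=\sum_{k=1}^q|\beta_k|\max(a_k,c_k).$$

The vector $X$ may also fall outside $\mathcal X$. The number $D$ bounds the variation of $\beta'w$ within a cell.

The approach is to look for exact linear relations between the lifetime distributions observed in two neighbouring cells. Such a relation can be recognized without knowing the link, and the points at which its two sides begin reveal one coefficient. The main difficulty is to prove that relations exist when $V$ and $W$ are dependent.

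Several ideas are borrowed. Completeness is used as in [8]. For independent covariates, our relation is the cross-relation of blind deconvolution [20], and the support identity below is then a case of Titchmarsh's theorem [19]. The counting step in Lemma 4 adapts Tamari's argument for the Ore condition [18]. The lower bound uses moment matching as in [12]. Logarithmic rates for an endpoint observed through known noise appear in [7].

Section 2 shows that a relation determines a coefficient, and Section 3 defines an estimator. The identification theorems and the minimax rate are stated in Section 4. Section 5 gives three examples and Section 6 concludes. The longer proofs are in Appendices A and B.

## 2. Linear relations between neighbouring cells

Fix a horizon $\tau>0$. Let $\mathcal U=\{v+\beta'w:(v,w)\in\mathcal X\}$, and let $\|\cdot\|_s$ be the norm of $W^{s,\infty}$, which bounds all derivatives of order at most $s$. We assume the following.

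**B1:** $Z$ is independent of $C$, $\ \mathbb P(Z\le C\mid X,Z)=\mathbb P(Z\le C\mid Z)$, and $\mathbb P(Y>\tau)>0$.

**B2:** On $\mathcal X$, the vector $X$ has a continuous density $p>0$ with $\|p\|_q<\infty$.

**B3:** $F$ is continuous on $[0,\tau]\times\mathcal U$ and complete. That is, the only finite signed measure $\sigma$ on $\mathcal U$ with $\int F(t|u)\,\sigma(du)=0$ for all $t\le\tau$ is $\sigma=0$.

The first two parts of B1 are assumptions A1 and A3 of [16]. A *model* is a specification satisfying (1) and B1–B3. A quantity is *identified* at a model if it has the same value in every model that gives the same law to $(Y,\delta,V,J)$. Nothing beyond B1–B3 is required of these competing models.

Put $\bar G(z)=\mathbb P(C\ge z)$ and

$$\Phi_j(t,v)=\int_{B_j}F(t|v+\beta'w)\,p(v,w)\,dw .$$

Under B1, $\bar G$ is identified on $[0,\tau]$. The weighting of [17] gives, for $t\le\tau$,

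$$E\left[\frac{\delta\,1_{\{Y\le t,\ J=j,\ 0\le V\le v\}}}{\bar G(Y)}\right]=\int_0^v\Phi_j(t,x)\,dx .$$

Hence the continuous functions $\Phi_j$ are identified.

A *$k$-relation* is a pair $(\nu_0,\nu_k)$ of finite signed measures on $[0,L]$, not both zero, such that

$$\int\Phi_0(t,v)\,\nu_0(dv)=\int\Phi_k(t,v)\,\nu_k(dv)\qquad\text{for all }t\le\tau.\tag{2}$$

Let $A_j\nu$ be the image of the measure $p(v,w)\,\nu(dv)\,dw$ on $[0,L]\times B_j$ under $(v,w)\mapsto v+\beta'w$. Then $\int\Phi_j(t,\cdot)\,d\nu=\int F(t|\cdot)\,d(A_j\nu)$. By B3, equation (2) is equivalent to

$$A_0\nu_0=A_k\nu_k.\tag{3}$$

Let $m$ be the number of nonzero coordinates of $\beta$. A *vertex* of $B_j$ is a face obtained by fixing each $w_i$ with $\beta_i\ne0$ at one of its endpoints. It is a point if $m=q$. Let $S_j$ be the set of values of $\beta'w$ on the vertices, and put $l_j=\min S_j$ and $r_j=\max S_j$. Then $l_j\le0\le r_j$ and $r_j-l_j\le D$. Measures will be identified with their densities when these exist.

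**Lemma 1.** *Under B2, in the sense of distributions,*

$$(A_j\nu)^{(m)}=\sum_{x\in S_j}(\omega_{j,x}\nu)(\cdot-x)+\int\kappa_j(\cdot,v)\,\nu(dv).\tag{4}$$

*Here $\omega_{j,x}(v)$ is $\prod_{\beta_i\ne0}|\beta_i|^{-1}$ times a signed sum of the integrals of $p(v,\cdot)$ over the vertices on which $\beta'w=x$. The kernel satisfies $|\kappa_j|\le K\|p\|_q$ for a constant $K$ depending on $\beta$ and $\mathcal X$, and it vanishes unless $l_j\le u-v\le r_j$. The weights $\omega_{j,l_j}$ and $\omega_{j,r_j}$ are bounded away from zero. If $\nu\neq0$, then $A_j\nu\ne0$ and*

$$\min\operatorname{supp}A_j\nu=\min\operatorname{supp}\nu+l_j.\tag{5}$$

*Proof.* Integrate out the coordinates with $\beta_i=0$ and number the others $1,\dots,m$. For a test function $\varphi$,

$$\beta_1\cdots\beta_m\,\varphi^{(m)}(v+\beta'w)=\partial_{w_1}\cdots\partial_{w_m}\varphi(v+\beta'w).$$

Multiply by $p$ and integrate by parts once in each coordinate. The result is a sum, over the faces of the box, of integrals of $\varphi(v+\beta'w)$ against derivatives of $p$ of order at most $m$. The faces of dimension zero give the first term of (4). On any other face, $\beta'w$ maps Lebesgue measure to a measure with bounded density, and these faces give $\kappa_j$. Each of $l_j$ and $r_j$ is attained at a single vertex, so its weight cannot vanish.

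Let $x_0=\min\operatorname{supp}\nu$. Clearly $A_j\nu$ vanishes to the left of $x_0+l_j$. Suppose it vanished on $(-\infty,x_0+l_j+\varepsilon)$, with $\varepsilon$ smaller than the gap between $l_j$ and the rest of $S_j$. Then (4) would give $|\nu|([x_0,x_0+\varepsilon))\le K'\varepsilon\,|\nu|([x_0,x_0+\varepsilon))$, with $K'$ free of $\varepsilon$. This is impossible for small $\varepsilon$. ∎

**Theorem 1.** *Assume B1–B3 and let $(\nu_0,\nu_k)$ be a $k$-relation. Then both measures are nonzero. With $\lambda=\min\operatorname{supp}\nu_0-\min\operatorname{supp}\nu_k$,*

$$\beta_k=\begin{cases}\lambda/a_k,&\lambda\ge0,\\ \lambda/c_k,&\lambda<0.\end{cases}$$

*In particular, $\beta_k$ is identified whenever a $k$-relation exists.*

*Proof.* By (3) and Lemma 1, both measures are nonzero and $\lambda=l_k-l_0$. The two cells differ only in their $k$th side, so

$$l_k-l_0=a_k\max(\beta_k,0)+c_k\min(\beta_k,0).\tag{6}$$

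This gives the formula. Since (2) involves only identified functions, the same pair is a $k$-relation in every competing model. ∎

## 3. Minimum distance estimation

Estimation requires quantitative versions of B1–B3. Fix an integer $s\ge q$ and a constant $M$, and write $\|\sigma\|$ for total variation.

**B4:** $\mathbb P(Y>\tau)\ge1/M$, $\ p\ge1/M$, $\ \|p\|_s\le M$, and $1/M\le|\beta_k|\le M$ for every $k$.

**B5:** For all integers $i\ge0$ and $N\ge2$, and all finite signed measures $\sigma$ on $\mathcal U$,

$$\left|\int u^i\,\sigma(du)\right|\le M^{i+1}\left(e^{-N}\|\sigma\|+N^{MN}\sup_{t\le\tau}\left|\int F(t|u)\,\sigma(du)\right|\right).$$

Let $\mathcal P^*$ be the class of models satisfying B4 and B5. For a model $P$, define

$$H_P(j,t,v)=\mathbb P(Y\le t,\ \delta=1,\ J=j,\ 0\le V\le v),\qquad 0\le j\le q,\quad t\le\tau,\quad v\le L,$$

and let $H_n$ be its empirical version. The functions $H_P$ are continuous, so there is a sequence $P_1,P_2,\dots$ in $\mathcal P^*$ for which $(H_{P_i})$ is uniformly dense in $\{H_P:P\in\mathcal P^*\}$. Let $\hat P$ be the first member of the sequence with

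$$\|H_{\hat P}-H_n\|_\infty\le\inf_i\|H_{P_i}-H_n\|_\infty+n^{-1/2}.\tag{7}$$

The estimator $\hat\beta_n$ is the coefficient vector of $\hat P$.

## 4. Main results

The first result shows that relations exist, both for product densities and generically.

**Theorem 2.** *Under B1–B3, the vector $\beta$ is identified in each of the following cases.*

*a) $L\ge2D$, and $p(v,w)=p_1(v)\,p_2(w)\,p_3(v+\beta'w)$ on $\mathcal X$, with positive continuous factors.*

*b) $L>6D$, and $p$ belongs to a certain open dense subset of the positive functions in $C^s(\mathcal X)$. Here $s\ge q$ is any integer. The subset depends on $\beta$, but not on the link or on the censoring.*

Case a) includes independence of $V$ and $W$. When $q=1$ and $\beta\ne0$, it also includes all bivariate normal densities.

In credit scoring the link is of interest too, since $F(t|u)$ is the probability of default by time $t$ at score $u$.

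**Theorem 3.** *Assume B1–B3, let $s\ge q$, and let $6D<\ell<L/2$. For $p$ in an open dense subset of the positive functions in $C^s(\mathcal X)$, again depending on $\beta$ but not on the link or the censoring, both $\beta$ and*

$$F(t|u),\qquad t\le\tau,\quad \ell\le u\le L-\ell,$$

*are identified. If moreover $q=1$ and $\beta\ne0$, then $p(v,w)$ is identified for $\ell+D\le v\le L-\ell-D$ and $-a_1\le w\le c_1$.*

We now name the generic property behind these theorems. For a compact interval $I\subset[0,L]$, let $\mathcal H(I)$ be the space of functions in $W^{m,2}(\mathbb R)$ that vanish outside $I$, with norm $\|f^{(m)}\|_{L^2}$. Let

$$E_j(I)=L^2[\min I-l_j,\ \max I-r_j].$$

By Lemma 1, the map

$$\mathcal A_I(\nu_0,\nu_k)=A_0\nu_0-A_k\nu_k$$

is bounded from $E_0(I)\times E_k(I)$ to $\mathcal H(I)$. Call $I$ *controllable for $k$* if $|I|>D$ and $\mathcal A_I$ is onto. Our last condition is a quantitative form of the two cases in Theorem 2.

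**B6:** Either $L\ge2D$ and $p(v,w)=p_1(v)p_2(w)$ on $\mathcal X$; or, for every $k$, the interval $I=[1/M,L]$ is controllable and $\mathcal A_I$ has a right inverse of norm at most $M$.

Let $\mathcal P$ be the class of models in $\mathcal P^*$ that satisfy B6.

**Remark 1.** Section 5.1 shows that Cox links satisfy B5. By Lemmas 2 and 4, any model of Theorem 2 b) with nonzero coefficients and a link satisfying B5 lies in $\mathcal P$ once $M$ is large enough.

**Theorem 4.** *Let $s\ge q$, let $M$ be sufficiently large in terms of $s$, $\tau$ and $\mathcal X$, and put*

$$\rho_n=\left(\frac{\log\log n}{\log n}\right)^{2s+2}.$$

*There is a constant $K$ such that, for all large $n$,*

$$K^{-1}\rho_n\le\inf_{\bar\beta_n}\sup_{P\in\mathcal P}E_P|\bar\beta_n-\beta|\le\sup_{P\in\mathcal P}E_P|\hat\beta_n-\beta|\le K\rho_n,$$

*where the infimum is over all estimators. The lower bound still holds when the link is known to be $1-\exp(-te^u)$, the covariates are known to be mutually independent, and $C$ is a known constant.*

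**Remark 2.** The slow rate is therefore caused by the brackets. An unknown link and dependent covariates do not make it slower. In particular, no way of assigning numbers to the classes gives a polynomial rate uniformly over $\mathcal P$.

## 5. Examples

### 5.1. The Cox link

Let $F(t|u)=1-\exp(-\Lambda(t)e^u)$, with $\Lambda$ continuous and $\Lambda(0)=0<\Lambda(\tau)$. We verify B5 on any compact interval. Completeness then follows by letting $N\to\infty$.

For a large integer $N'$, put $h=\Lambda(\tau)/N'$ and $\zeta=(1-e^{-he^u})/h$. For $1\le r\le N'$,

$$\zeta^r=h^{-r}\sum_{j=1}^r(-1)^{j+1}\binom rj\left(1-e^{-jhe^u}\right).$$

Thus $\zeta^r$ is a combination of functions $F(t|\cdot)$, $t\le\tau$, whose absolute coefficients sum to at most $(2/h)^r$.

For small $h$, the values of $\zeta$ lie in a fixed compact subinterval of $(0,\infty)$. Since $u=\log(-h^{-1}\log(1-h\zeta))$, the function $u^i/\zeta$ is analytic in $\zeta$ and bounded by $K^{i+1}$ on a fixed complex neighbourhood of that subinterval. By Bernstein's theorem on approximation of analytic functions [5], it is within $K^{i+1}e^{-cN'}$ of a polynomial in $\zeta$ of degree less than $N'$, for some $c>0$. The absolute coefficients of this polynomial sum to at most $K^{i+1+N'}$. Multiply by $\zeta$, integrate against $\sigma$, and take $N'$ to be a large fixed multiple of $N$. This gives B5.

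### 5.2. Finitely many horizons do not suffice

Let $X$ be uniform on $\mathcal X$, let $F(t|u)=1-\exp(-te^u)$, and let $\beta\ne0$. Fix distinct times $t_1,\dots,t_r\in(0,\tau]$. For $\tilde\beta$ near $\beta$, put $\varphi_0=1$ and $\varphi_i=F(t_i|v+\tilde\beta'w)$. These functions of $w$ are linearly independent on every open set.

In each cell, add $g(w)\sum_ix_i(v)\varphi_i$ to $p$, where $g\ge0$ is a smooth bump inside the cell. The Gram matrix $(\int g\varphi_i\varphi_j\,dw)$ is invertible. We can therefore choose smooth $x_i(v)=O(|\tilde\beta-\beta|)$ so that the new density and $\tilde\beta$ reproduce the joint law of $V$, $J$ and the indicators $1_{\{Z\le t_i\}}$.

These data are thus compatible with a whole neighbourhood of $\beta$, even though the link is known. By Theorem 2 a), the full conditional distribution identifies $\beta$ as soon as $L\ge2D$.

### 5.3. Exceptional densities exist

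Let $q=1$ and $a_1=c_1=1$. Take any $L$, any $s\ge1$ and any two distinct nonzero numbers $\beta,\tilde\beta$. Write $u=v+\beta w$, and let $\langle\cdot\rangle$ denote integration in $w$ over the bracket containing $w$. For $i\ge1$ set

$$\psi_i(u)=\cos\big(2\pi(s+1)iu/\beta\big),\qquad\phi_i=c\,\sin^{2s}(\pi w)\,\psi_i(u).$$

For a suitable constant $c$ we have $\langle\psi_i\rangle=\langle\phi_i\rangle=0$ and $\langle\phi_i\psi_j\rangle=1_{\{i=j\}}$. Define $\tilde u,\tilde\psi_i,\tilde\phi_i$ in the same way from $\tilde\beta$.

If the numbers $\varepsilon_i>0$ are small enough, the system

$$p=1+\sum_i\varepsilon_i\phi_i\,\langle\tilde u^i\tilde p\rangle,\qquad\tilde p=1+\sum_i\varepsilon_i\tilde\phi_i\,\langle u^ip\rangle$$

is a contraction on $C^s(\mathcal X)^2$. The factor $\sin^{2s}(\pi w)$ ensures smoothness across $w=0$. The solutions are as close to $1$ as we wish, and

$$\langle p\rangle=\langle\tilde p\rangle=1,\qquad\langle\psi_i(u)p\rangle=\varepsilon_i\langle\tilde u^i\tilde p\rangle,\qquad\langle\tilde\psi_i(\tilde u)\tilde p\rangle=\varepsilon_i\langle u^ip\rangle.\tag{8}$$

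Use $p/(2L)$ and $\tilde p/(2L)$ as covariate densities, with $C=2\tau$. Put $e_i(t)=\cos(\pi it/\tau)$ and define conditional densities on $[0,2\tau]$ by

$$2\tau f(t|x)=1+\sum_i4^{-i}\{\psi_i(x)e_{2i}(t)+\varepsilon_ix^ie_{2i+1}(t)\},$$

$$2\tau\tilde f(t|x)=1+\sum_i4^{-i}\{\varepsilon_ix^ie_{2i}(t)+\tilde\psi_i(x)e_{2i+1}(t)\}.$$

They are positive for small $\varepsilon_i$. Both links are complete, because their cosine coefficients on $[0,\tau]$ include nonzero multiples of all monomials. By (8), the two models give the same law to the data. Hence Theorem 2 b) cannot be extended to all densities, however large $L$ is.

## 6. Conclusions

Under B1–B3 and with a long enough range for the exact covariate, fixed brackets generically determine the index of a censored conditional distribution model. For a longer range they also determine the central part of the link. This uses the distribution of the lifetime at infinitely many times. Under B4–B6 the information can be extracted at the rate $(\log\log n/\log n)^{2s+2}$ and no faster. Root-$n$ inference from class scores, as in the application of [16], must therefore rest on further assumptions.

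The results have limits. The multiples of $D$ required of $L$ are not claimed to be optimal, and the exceptional densities have not been characterized. Covariates with fewer than two adjacent bounded brackets are not covered. The estimator (7) establishes the rate, but no algorithm for computing it is given.

## Appendix A. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Theorem 1, it is enough to solve (3) nontrivially for each $k$.

a) Let $\mu_j$ be the image of $p_2(w)\,dw$ on $B_j$ under $w\mapsto\beta'w$. With $x_0=-\min(l_0,l_k)$, set

$$\nu_0=\mu_k(\cdot-x_0)/p_1,\qquad\nu_k=\mu_0(\cdot-x_0)/p_1.\tag{A.1}$$

These measures are supported in $[0,2D]$. Both $A_0\nu_0$ and $A_k\nu_k$ equal $p_3\cdot(\mu_0*\mu_k)(\cdot-x_0)$.

b) Fix $I\subset(0,L)$ with $|I|>6D$. By Lemma 4 below, $I$ is controllable for every $k$ when $p$ lies in an open dense set. For such $p$, choose a nonzero $\nu\in E_k([0,L])$ supported to the left of $\min I-l_k$.

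Lemma 2 gives $A_k\nu=A_0\nu'+f^*$ with $f^*\in\mathcal H(I)$. Controllability gives $f^*=A_0\nu_0'-A_k\nu_k'$ with $\nu_j'\in E_j(I)$. Hence

$$A_0(\nu'+\nu_0')=A_k(\nu+\nu_k').\tag{A.2}$$

Since $\nu$ and $\nu_k'$ have disjoint supports, their sum is nonzero. ∎

**Proof of Theorem 3.** Choose intervals $I^-\subset(0,\ell)$ and $I^+\subset(L-\ell,L)$, each longer than $6D$. By Lemma 4, both are controllable for all $k$ when $p$ lies in an open dense set. By Lemma 2, so is every subinterval of $[0,L]$ containing one of them.

Mark a competing model with tildes. The preceding proof gives $\tilde\beta=\beta$. Take $k=1$, and write $\mathcal A,\tilde{\mathcal A}$ for the two operators on $[0,L]$. They have the same kernel, by the equivalence of (2) and (3). As $\mathcal A$ is onto, there is a bounded operator $T$ on $\mathcal H([0,L])$ with $T\mathcal A=\tilde{\mathcal A}$. The functions $\Phi_j$ and $\int_{B_j}p(v,w)\,dw$ are identified, so

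$$\int F(t|x)f(x)\,dx=\int\tilde F(t|x)\,Tf(x)\,dx,\qquad\int f=\int Tf.\tag{A.3}$$

Moreover, $T$ maps $\mathcal H(I)$ into itself for every controllable $I$.

Fix $u\in[\ell,L-\ell]$. Let $f_\varepsilon=\varepsilon^{-1}\phi((\cdot-u)/\varepsilon)$, where $\phi$ is a smooth probability density supported in $[-1,1]$. For small $\varepsilon$, both $[0,u+\varepsilon]$ and $[u-\varepsilon,L]$ are controllable. Hence $Tf_\varepsilon$ is supported in $[u-\varepsilon,u+\varepsilon]$, and

$$\|Tf_\varepsilon\|_{L^1}\le(2\varepsilon)^{m+1/2}\|(Tf_\varepsilon)^{(m)}\|_{L^2}\le(2\varepsilon)^{m+1/2}\|T\|\,\|f_\varepsilon^{(m)}\|_{L^2}=O(1).$$

Since also $\int Tf_\varepsilon=1$, letting $\varepsilon\to0$ in (A.3) gives $F(t|u)=\tilde F(t|u)$.

Finally, let $q=1$ and $\beta\ne0$, and let $\nu$ be the unit mass at $v\in[\ell+D,L-\ell-D]$. The measure $A_j\nu-\tilde A_j\nu$ is supported in $[\ell,L-\ell]$, where the two links agree. It therefore annihilates every $F(t|\cdot)$, and it is zero by B3. This means that $p(v,\cdot)=\tilde p(v,\cdot)$ on $B_j$. ∎

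**Lemma 2.** *Assume B2, and let $I^*\subset I\subset[0,L]$ with $|I^*|\ge r_j-l_j$. Every $f\in\mathcal H(I)$ can be written as $A_j\nu+f^*$, with $\nu\in E_j(I)$ and $f^*\in\mathcal H(I^*)$ of norms at most $K\|f\|$. The constant does not depend on the intervals, and it is uniform under B4.*

*Proof.* We first solve $(A_j\nu)^{(m)}=f^{(m)}$ to the left of $\min I^*$, with $\nu$ supported in $[\min I-l_j,\min I^*-l_j]$. Proceed from left to right on intervals of a small fixed length. On each of them, the terms of (4) with $x>l_j$ involve only values of $\nu$ already found. The remaining operator is multiplication by $\omega_{j,l_j}$ plus an integral operator of small norm, so it is invertible. Both $A_j\nu$ and $f$ vanish far to the left, and hence they agree to the left of $\min I^*$.

Now treat the remainder in the same way to the right of $\max I^*$, using $\omega_{j,r_j}$. Since $|I^*|\ge r_j-l_j$, the second step changes nothing to the left of $\min I^*$, and both pieces of $\nu$ belong to $E_j(I)$. ∎

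**Lemma 3.** *Let $T,T'$ be bounded operators between two Hilbert spaces, and let $T$ have closed range of finite codimension $r$. If the range of $T+\varepsilon T'$ has codimension at least $r$ for all small $\varepsilon$, then $T'(\ker T)\subset\operatorname{ran}T$.*

*Proof.* Suppose that $T\nu=0$ and $T'\nu\notin\operatorname{ran}T$. Consider the map

$$(\nu',x)\mapsto(T+\varepsilon T')\nu'+xT'\nu,\qquad x\in\mathbb R.$$

At $\varepsilon=0$ its range has codimension $r-1$. Surjectivity is an open property, so the codimension is at most $r-1$ for small $\varepsilon$. For $\varepsilon\ne0$ this range equals that of $T+\varepsilon T'$, because $T'\nu=\varepsilon^{-1}(T+\varepsilon T')\nu$. This is a contradiction. ∎

**Lemma 4.** *Fix $\beta$, $k$, $s\ge q$ and $I\subset[0,L]$ with $|I|>6D$. The set of $p$ for which $I$ is controllable for $k$ is open and dense among the positive functions in $C^s(\mathcal X)$.*

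*Proof.* The operator $\mathcal A_I$ depends linearly and boundedly on $p$, which gives openness. If $m=0$, each $A_j$ is multiplication by a positive function and the claim is trivial. So let $m\ge1$. By (4),

$$(\mathcal A_I\nu)^{(m)}=\mathcal B\nu+\mathcal K\nu,$$

where $\mathcal B$ collects the weighted shifts and $\mathcal K$ is a compact operator into $L^2(I)$.

*Step 1: a finite matrix with more columns than rows.* Choose $\ell>2D$ with $2(\ell+D)<|I|$. The set $S=S_0\cup S_k$ generates a free abelian subgroup of $\mathbb R$ of finite rank. If $\Gamma$ is a large box with respect to a basis of this group, then $|\Gamma+S|/|\Gamma|$ is arbitrarily close to one. For real $x$, put

$$\mathcal R=(x+\Gamma+S)\cap[0,\ell],\qquad\mathcal C=\{(j,v):j\in\{0,k\},\ v\in x+\Gamma,\ v+S_j\subset[0,\ell]\}.$$

Then $\int|\mathcal R|\,dx=\ell\,|\Gamma+S|$ and $\int|\mathcal C|\,dx\ge2(\ell-D)|\Gamma|$. Since $2(\ell-D)>\ell$, we may fix $\Gamma$ and $x$ with $|\mathcal C|>|\mathcal R|$.

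For $[y,y+\ell]\subset I$ and $g\in C(\mathcal X)$, define an $\mathcal R\times\mathcal C$ matrix $\mathbf B_y(g)$ as follows. Column $(j,v)$ has the entry $\pm\omega_{j,z}(v+y)$ in row $v+z$, for each $z\in S_j$, and zeros elsewhere. The weights are computed from $g$, and the sign is $+$ for $j=0$ and $-$ for $j=k$. The matrix depends only on the values of $g$ at points whose index lies in $[y,y+\ell]$.

As $g$ varies, these matrices form a linear space $\mathcal E$. Polynomials $g$ already give all of $\mathcal E$, so $\mathcal E$ does not depend on $y$.

For each column $(j,v)$, the space $\mathcal E$ contains a matrix with exactly one nonzero entry, located in that column. To see this, take for $g$ a small bump at $(v+y,w^*)$, where $w^*$ lies on a vertex of $B_j$ and $w_k^*\ne0$. Such a point does not belong to the other cell.

Let $\Delta$ be a minor of the largest size that does not vanish identically on $\mathcal E$. Fix a column outside this minor, and let $u^*$ be the row of the single entry just constructed for that column. If $\mathbf B\in\mathcal E$ and $\Delta(\mathbf B)\ne0$, then $\mathbf B$ has maximal rank in $\mathcal E$, and it has a null vector whose entry in the chosen column is one. Lemma 3 then shows that

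$$\mathbf B\gamma=\text{the unit vector at }u^*\tag{A.4}$$

has a solution. By Cramer's rule, $\gamma$ and the null vector can be chosen continuously in $\mathbf B$ on $\{\Delta\ne0\}$.

*Step 2: after a small perturbation, $\mathcal B$ is onto.* Call $u\in I$ *good* if $L^2(O)\subset\operatorname{ran}\mathcal B$ for some neighbourhood $O$ of $u$ in $I$, and *bad* otherwise.

Suppose that $[y_0,y_0+\ell]$ lies in the interior of $I$ and $\Delta(\mathbf B_{y_0}(p))\ne0$. Let $\gamma(y)$ solve (A.4) for $\mathbf B_y(p)$. For $f\in L^2$ supported near $y_0$, put

$$\nu_j=\sum_{v:\,(j,v)\in\mathcal C}(\gamma_{j,v}f)(\cdot-v).$$

Then $\mathcal B\nu=f(\cdot-u^*)$, so $u^*+y_0$ is good. The same construction with the null vector shows that $\ker\mathcal B$ is infinite dimensional.

Goodness also propagates. Suppose that the points $u-r_0+z$, for $z\in S_0\setminus\{r_0\}$, are good and interior to $I$. For $f$ supported in $I$ near $u$, take $\nu_0=f(\cdot+r_0)/\omega_{0,r_0}$. Then $\mathcal B(\nu_0,0)-f$ is supported near those points, so $u$ is good. The symmetric statement holds with $l_0$.

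Consequently, if a closed interval of length $D$ interior to $I$ has finitely many bad points, then all bad points of $I$ lie in a finite set determined by these points and $S_0$. If that interval has no bad points, neither does $I$.

Choose disjoint closed intervals $I_1,I_2$ of length $\ell+D$ in the interior of $I$. Approximate $p$ in $C^s$ by a polynomial for which the polynomial $y\mapsto\Delta(\mathbf B_y(p))$ is not identically zero. It has finitely many zeros in $[\min I_1,\min I_1+D]$. The bad points therefore lie in a finite set $\mathcal Z$. The same set $\mathcal Z$ works for every positive $p+g$ such that $g$ vanishes where $v+\beta'w\in I_1$.

For smooth $g$ of this kind and $[y,y+\ell]\subset I_2$, the matrix $\mathbf B_y(g)$ still ranges over all of $\mathcal E$. We can thus choose $g$ arbitrarily small with $\Delta(\mathbf B_y(p+g))\ne0$ at the finitely many $y\in[\min I_2,\min I_2+D]$ for which $u^*+y\in\mathcal Z$. For $p+g$, an interval of length $D$ consists of good points. Hence all points of $I$ are good, and $\mathcal B$ is onto by compactness.

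*Step 3: removing the finite codimension.* The class of operators with closed range of finite codimension and infinite dimensional kernel is stable under compact perturbations and under perturbations of small norm ([11], Theorems IV.5.26 and IV.5.17). So $\mathcal A_I$ belongs to this class for all densities in a small ball around the one just constructed. Choose $p$ in this ball with the least codimension.

Let $0\ne(\nu_0,\nu_k)\in\ker\mathcal A_I$, fix $j$ with $\nu_j\ne0$, and let $\varphi$ be a continuous functional on $\mathcal H(I)$ that annihilates the range. Apply Lemma 3 to the perturbation of $p$ by $g_1(v)g_2(w)$, where both factors are smooth and $g_2$ is supported inside $B_j$. The image $\gamma$ of $g_2$ under $\beta'w$ can be any function in $C_c^\infty(l_j,r_j)$, and we obtain

$$\int g_1(v)\,\nu_j(v)\,\varphi\big(\gamma(\cdot-v)\big)\,dv=0 .$$

Since $g_1$ is arbitrary, $\varphi(\gamma(\cdot-v^*))=0$ for every $v^*\in\operatorname{supp}\nu_j$. By density, $\varphi$ vanishes on $\mathcal H([v^*+l_j,v^*+r_j])$. It also vanishes on $A_jE_j(I)$, so $\varphi=0$ by Lemma 2. Thus $\mathcal A_I$ is onto. ∎

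## Appendix B. Proof of Theorem 4

In this appendix, $K$ and the constants in $O(\cdot)$ depend only on $s,M,\tau$ and $\mathcal X$. Under B4 we have $m=q$.

**Upper bound.** By (7), $\|H_{\hat P}-H_P\|_\infty\le2\|H_n-H_P\|_\infty+n^{-1/2}$. The empirical process is indexed by rectangles, so $E\|H_n-H_P\|_\infty\le Kn^{-1/2}$. Hence $\|H_{\hat P}-H_P\|_\infty\le n^{-1/4}$, except on an event of probability at most $Kn^{-1/4}$. Off this event, Lemma 7 below gives $|\hat\beta_n-\beta|\le K\rho_n$. On it, the error is bounded by B4.

**Lower bound.** Let $F(t|u)=1-\exp(-te^u)$ and $C=2\tau$. In the first model, $X$ is uniform on $\mathcal X$ and all $\beta_k$ equal a number $\gamma>0$ small enough that $2D<L$. In the second, $\beta_1$ becomes $\tilde\gamma=\gamma+\varepsilon$ and the marginal density of $W_1$ is changed as follows. Let

$$N=\lceil2\log n/\log\log n\rceil,\qquad\varepsilon=cN^{-2s-2},$$

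with $c>0$ small.

Consider one of the two brackets of $W_1$. Let $E$ and $\tilde E$ be its images under $y=e^{\gamma w}$ and $y=e^{\tilde\gamma w}$. The first map sends $dw$ to $dy/(\gamma y)$ on $E$. The signed measure

$$\mu(dy)=(1_E-1_{\tilde E})\,dy/(\gamma y)$$

has total variation at most $K\varepsilon$, and it is supported within $K\varepsilon$ of $\tilde E$. With $\Pi_i$ the orthonormal Legendre polynomials on $\tilde E$, set

$$g=(-1)^s\,1_{\tilde E}\sum_{i=s}^{N+s}\Pi_i\int\Pi_i^{(s)}\,d\mu .$$

On $\tilde E$ we have $|\Pi_i|\le Ki^{1/2}$, and $|\Pi_i^{(s)}|\le Ki^{2s+1/2}$ by Markov's inequality [5]. Since $\varepsilon N^2\le1$, Chebyshev's growth bound for polynomials extends the second estimate to the support of $\mu$. Hence $|g|\le K\varepsilon N^{2s+2}=Kc$.

The function $g$ is orthogonal to polynomials of degree less than $s$. It is therefore the $s$th derivative of a function $\psi$ supported in $\tilde E$, with $\|\psi\|_s\le Kc$ on $\mathbb R$. For every polynomial $Q$ of degree at most $N+s$,

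$$\int\psi\,Q^{(s)}=(-1)^s\int gQ=\int Q^{(s)}\,d\mu .$$

So $(1/(\gamma y)+\psi)\,dy$ on $\tilde E$ and $dy/(\gamma y)$ on $E$ have the same moments of orders $0,\dots,N$.

In the second model, multiply the uniform density of $W_1$ on this bracket by

$$\tilde\gamma/\gamma+\tilde\gamma\,e^{\tilde\gamma w}\psi(e^{\tilde\gamma w}),$$

and do likewise on the other bracket. The bracket probabilities are unchanged. The derivatives of order less than $s$ match at $w=0$. For small $c$ and large $M$, both models belong to $\mathcal P$, by Section 5.1.

Condition on $V$, on $W_2,\dots,W_q$ and on the bracket of $W_1$. These have the same joint law in both models. The conditional likelihood of $(Y,\delta)$ is a mixture, over $y=e^{\beta_1W_1}$, of $zy\,e^{-tzy}$ or $e^{-2\tau zy}$, where $z$, $y$ and $t$ are bounded. These functions are within $K^N/N!$ of their Taylor polynomials of degree $N$ in $y$.

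The moments of $y$ agree up to order $N$. Hence the total variation distance between the two samples is at most $nK^N/N!$, which tends to zero. Le Cam's two-point bound gives a maximal risk of at least $\varepsilon/4\ge\rho_n/K$ for large $n$. ∎

It remains to prove Lemma 7. We first need a relation that is regular where it begins. Fix a small constant $x_1\le1/M$, less than $\min_i|\beta_i|\min(a_i,c_i)$ for all $\beta$ allowed by B4.

Let $w^j$ be the vertex of $B_j$ at which $\beta'w=l_j$, and let the function $\nu$ vanish to the left of $v_j$. Substituting $w_i=w_i^j+x\xi_i/\beta_i$ gives, for $0<x<x_1$,

$$A_j\nu(v_j+l_j+x)=\frac{x^q}{\prod_i|\beta_i|}\int_\Sigma\nu(v_j+x\xi_0)\ p\big(v_j+x\xi_0,\ (w_i^j+x\xi_i/\beta_i)_i\big)\,d\xi,\tag{B.1}$$

where $\Sigma=\{\xi\ge0:\sum_{i=1}^q\xi_i\le1\}$ and $\xi_0=1-\sum_{i=1}^q\xi_i$.

Say that a function has *order $\alpha$ at $v$* if it vanishes to the left of $v$ and its value at $v+x$ is

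$$x^\alpha Q(x)+O(x^{\alpha+s})\qquad\text{for almost all }0<x<x_1,$$

where $Q$ is a polynomial of degree less than $s$, with coefficients bounded by $K$ and $Q(0)\ge1/K$.

By (B.1) and B4, if $\nu$ has order $\alpha\le q$ at $v_j$, then $A_j\nu$ has order $q+\alpha$ at $v_j+l_j$. The induced map on the coefficients of $Q$ is triangular, with diagonal entries bounded above and away from zero.

**Lemma 5.** *For each $P\in\mathcal P$ and each $k$, there is a $k$-relation formed by functions with $\|\nu_j\|_{L^1}\le K$. They have a common order $\alpha\in\{0,q-1\}$ at points $v_0,v_k$ that satisfy $v_0+l_0=v_k+l_k$.*

*Proof.* In the first case of B6, use (A.1), with $p_1(v)=p(v,0)$ and $p_2(w)=p(0,w)/p(0,0)$. The substitution leading to (B.1), carried out on the face $\xi_0=0$, shows that $\mu_j$ has order $q-1$ at $l_j$. The claim follows.

In the second case, put $v_j=-l_j$. Apply the construction (A.2) with $I=[1/M,L]$ and with $\nu$ the indicator of $[v_k,v_k+x_1]$. Lemma 2 and B6 bound the norms of the resulting $\nu_0,\nu_k$. The corrections from $E_j(I)$ vanish to the left of $v_j+1/M$. So $\nu_k=1$ on $(v_k,v_k+x_1)$, and it remains to expand $\nu_0$.

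By triangularity, we can choose a polynomial $Q$ of degree less than $s$, with bounded coefficients and $Q(0)\ge1/K$, such that

$$A_0\big[Q(\cdot-v_0)1_{[v_0,L]}\big](x)-A_k\nu_k(x)=x^qg(x),\qquad0<x<x_1,$$

where $g$ and its first $s-1$ derivatives vanish at zero. By (B.1), $\|g\|_s\le K$ on $[0,x_1]$. Since $q\le s$, it follows that $(x^qg)^{(q)}=O(x^s)$.

By (3) and (4), the difference $d(x)=\nu_0(v_0+x)-Q(x)$ satisfies

$$|d(x)|\le Kx^s+K\int_0^x|d|\qquad\text{for almost all }0<x<x_1.$$

Gronwall's inequality gives $d(x)=O(x^s)$. ∎

**Lemma 6.** *Fix $R>0$ and integers $0\le i<r$. For every large integer $N'$, with $h=R/N'^2$, there is a polynomial $\chi$ of degree at most $KN'$ such that*

$$\int_0^R\chi(x)x^j\,dx=1_{\{j=i\}}\quad(0\le j<r),\qquad|\chi(x)|\le Kh^{-i-1}(1+x/h)^{-r-2}\quad(0\le x\le R).$$

*Here $K$ depends only on $R$ and $r$.*

*Proof.* Write $x=R\sin^2\phi$ and $g(x)=\{\sin(N'\phi)/(N'\sin\phi)\}^2$. This is a polynomial in $x$ of degree $N'-1$. It satisfies $0\le g(x)\le\min(1,h/x)$, and $g(hy)\to\sin^2(\sqrt y)/y$ as $N'\to\infty$.

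By dominated convergence, the matrix

$$\left(\int_0^{R/h}g(hy)^{2r+1}y^{j+j'}\,dy\right)_{0\le j,j'<r}$$

has a positive definite limit. So there is a polynomial $Q$ of degree less than $r$, with bounded coefficients, for which $\int_0^{R/h}g(hy)^{2r+1}Q(y)y^j\,dy=1_{\{j=i\}}$. Take $\chi(x)=h^{-i-1}g(x)^{2r+1}Q(x/h)$. ∎

**Lemma 7.** *There is $\eta_0>0$ such that, if $P\in\mathcal P$, $\tilde P\in\mathcal P^*$ and $\|H_P-H_{\tilde P}\|_\infty\le\eta\le\eta_0$ with $\eta>0$, then*

$$|\beta-\tilde\beta|\le K\left(\frac{\log\log(1/\eta)}{\log(1/\eta)}\right)^{2s+2}.$$

*Proof.* Fix $k$, take the relation for $P$ given by Lemma 5, and evaluate it in the other model:

$$\sigma=\tilde A_0\nu_0-\tilde A_k\nu_k,\qquad\|\sigma\|\le K.$$

*Step 1: $\sigma$ has small moments.* We have

$$\partial_vH_P(j,t,v)=\int_{B_j}\psi_t(v+\beta'w)\,p(v,w)\,dw,\qquad\psi_t(u)=\int_{[0,t]}\bar G(z)\,F(dz|u)\in[0,1].$$

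This derivative is $K$-Lipschitz in $v$, because a shift of $v$ in the argument of $\psi_t$ can be absorbed by a shift of $w_1$. The same holds for $\tilde P$. By interpolation, $|\partial_vH_P-\partial_vH_{\tilde P}|\le K\sqrt\eta$.

Integrating against $\nu_0$ and $\nu_k$ and using (3) for $P$, we get $\sup_{t\le\tau}|\int\tilde\psi_t\,d\sigma|\le K\sqrt\eta$. The reciprocal of the censoring survival function of $\tilde P$ is monotone and at most $M$ on $[0,\tau]$. Integration by parts in $t$ therefore yields

$$\sup_{t\le\tau}\left|\int\tilde F(t|u)\,\sigma(du)\right|\le K\sqrt\eta .$$

Take $N=\lfloor c\log(1/\eta)/\log\log(1/\eta)\rfloor$, with $c$ so small that $N^{MN}\sqrt\eta\le e^{-N}$. Then B5 gives

$$\left|\int u^i\,d\sigma\right|\le K^{i+1}e^{-N}\qquad\text{for all }i\ge0.\tag{B.2}$$

*Step 2: the shape of $\sigma$ where it begins.* The two terms of $\sigma$ have order $b=q+\alpha\ge1$ at the points $v_0+\tilde l_0$ and $v_k+\tilde l_k$. The distance between these points is

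$$\varepsilon=|(\tilde l_k-\tilde l_0)-(l_k-l_0)|\ge\min(a_k,c_k)\,|\tilde\beta_k-\beta_k|,$$

by (6). We may assume that $\varepsilon>0$. Move the origin to the leftmost of the two points, and change the sign of $\sigma$ if necessary. Then $\sigma$ is supported in $[0,R]$ for a constant $R$, and

$$\sigma(x)=x^bQ_1(x)-(x-\varepsilon)_+^b\,Q_2(x-\varepsilon)+O(x^{b+s}),\qquad0<x<x_1,\tag{B.3}$$

where $Q_1,Q_2$ are as in the definition of order.

We test $\sigma$ against the polynomials of Lemma 6 with $r=b+s$. A polynomial of degree $d$ that is bounded by one on $[0,R]$ has coefficients, in the original variable $u$, of absolute sum at most $K^{d+1}$. By (B.2), there is therefore a constant $c_1>0$ such that

$$\left|\int\chi\,d\sigma\right|\le e^{-N/2}\qquad\text{whenever }N'\le c_1N\text{ and }N'\text{ is large}.\tag{B.4}$$

*Step 3: a first bound on $\varepsilon$.* Take $i=b$ and $N'=\lfloor c_1N\rfloor$. The first term of (B.3), integrated over $[0,R]$, contributes $Q_1(0)$. The second contributes $O((h/\varepsilon)^{s+1})$. The remainder and the correction for $x>x_1$ contribute $O(h^s)$. By (B.4),

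$$1/K\le Q_1(0)\le K(h/\varepsilon)^{s+1}+Kh^s+e^{-N/2}.$$

For large $N$, this gives $\varepsilon\le KN^{-2}$.

*Step 4: the sharp bound.* Now take $i=b-1$ and $N'=\lfloor c_2N\rfloor$, where $c_2\le c_1$ is a small constant. By Step 3, $\varepsilon/h\le Kc_2^2$. The polynomial

$$\Pi(x)=x^bQ_1(x)-(x-\varepsilon)^bQ_2(x-\varepsilon)$$

has degree less than $b+s$, and its coefficient of $x^{b-1}$ is $b\varepsilon Q_2(0)+O(\varepsilon^2)$. By (B.3),

$$\sigma-\Pi=O\big(\varepsilon^b1_{\{x<\varepsilon\}}+x^{b+s}\big)\qquad\text{on }(0,x_1).$$

On $[x_1,R]$ we have $|\chi|\le Kh^{s+2}$, and $\sigma-\Pi$ has bounded $L^1$ norm. Consequently

$$\int\chi\,d\sigma=b\varepsilon Q_2(0)+O\big(\varepsilon^2+\varepsilon(\varepsilon/h)^b+h^{s+1}\big).$$

For small $c_2$ and large $N$, the first two error terms together are at most half of the leading term. By (B.4),

$$\varepsilon\le K\big(h^{s+1}+e^{-N/2}\big)\le KN^{-2s-2}.$$

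This holds for every $k$, and the lemma follows from the choice of $N$. ∎
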